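# The Exact Worst-Case Convergence Rate of Network-GIANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-GIANT is a fully distributed Newton-type method that combines gradient tracking with inverse local Hessians. For a small step size $\eta$, Das, Schenato and Dey gave a global linear rate no better than $1-\eta/\kappa$, where $\kappa$ is the condition number. They also gave the asymptotic rate $1-\eta(1-\gamma/\mu)$ when the Hessian approximation error $\gamma$ is below the strong convexity constant $\mu$. We determine the worst-case asymptotic rate exactly, for every step size, condition number and spectral norm $\sigma$ of the consensus matrix. It is given by the roots of an explicit family of quintics and is attained with four nodes. For $\sigma\ge1/2$ we obtain closed forms for the rate, the local stability threshold, the optimal step size and the region where the rate is $1-\eta$, whose characterization was left open. We also prove that the asymptotic rate $1-\eta$ holds from every initial point, on a larger step-size range than theirs and with no assumption on $\gamma$.

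## I. Introduction

In fully distributed optimization, the nodes of a graph minimize the average of their private costs by exchanging messages with their neighbours. For smooth, strongly convex costs, gradient tracking converges linearly with a constant step size [1], [2]. Tian, Chai and Xu [3] recently gave formulas for its optimal worst-case rate. Wang et al. [4] bounded the effect of heterogeneous curvature for scalar quadratic costs.

Newton-type methods aim to reduce the influence of the condition number. Some achieve this by communicating Hessian information and running several consensus rounds per iteration [5]. Network-GIANT [6], which is derived from the federated method GIANT [7], sends only two vectors per iteration. Each node multiplies its gradient tracker by the inverse of its own Hessian. General analyses of preconditioned gradient tracking, such as [8], use only eigenvalue bounds on the preconditioners, and so do not exploit the fact that they are inverse Hessians.

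The closest work is that of Das, Schenato and Dey [9]. Their Theorems 1 and 2 state global linear convergence for
$$\eta<\bar\eta=\frac{(1-\sigma)^2}{2(2-\sigma)(\kappa+\kappa^3)}.$$
(Another arXiv version has $2\kappa^{7/2}$ in place of $\kappa^3$.) The rate is the spectral radius of a positive $3\times3$ matrix and is at least $1-\eta/\kappa$. Their Theorem 4 gives the asymptotic rate $1-\eta(1-\gamma/\mu)$. It assumes Lipschitz Hessians whose arithmetic and harmonic means differ by at most $\gamma<\mu$. They observe the rate $1-\eta$ in experiments and ask for the exact region of $(\sigma,\eta)$ where it holds.

We replace these upper bounds by the exact worst-case asymptotic rate. The modal decomposition used for first-order methods is unavailable here, because neither the Hessians nor their inverses commute with the consensus matrix. Instead, we reduce the eigenvalue problem to the singularity of a Jordan product $ZH+HZ$. Strang [10] found when such a product of positive definite matrices is positive definite. Our factor $Z$ is complex, but its spectrum lies on a circular arc and one further point, and this allows an exact answer.

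### Contributions

- We find every eigenvalue that the linearized algorithm can have, over all networks, dimensions and costs with given parameters. This gives the exact worst-case asymptotic rate at every step size (Theorem 1).
- For $\sigma\ge1/2$, we show that the worst-case rate is $1-\eta$ if and only if
$$\sqrt{2-\eta}\,(1-\sigma-2\eta)\ \ge\ (1+\sigma)\,\frac{\kappa+1}{2\sqrt\kappa}\,\sqrt\eta .$$
Here $\kappa$ can be replaced by the condition number of the local Hessians relative to one another (Theorem 2).
- We prove convergence from every initial point with asymptotic rate $1-\eta$, on a range containing $(0,\bar\eta)$ and for arbitrary $\gamma$. A nonsingular Hessian approximation error makes the rate strictly faster. For Lipschitz Hessians we also give a bound valid at every iteration (Theorem 3).

The proofs use no result of [9].

## II. Problem Formulation

A network of $N$ nodes seeks the minimizer $x^\star\in\mathbb R^n$ of $f=\frac1N\sum_{i=1}^Nf_i$.

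**Assumption 1.** The consensus matrix $W$ is symmetric, nonnegative and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ lie in $[-\sigma_-,\sigma]$, where $0\le\sigma_-\le\sigma<1$.

The setting of [9] is $\sigma_-=\sigma$. The choice $\sigma_-=0$ describes positive semidefinite weights.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$. We set $\kappa=L/\mu$.

Let $H_i=\nabla^2f_i(x^\star)$. Let $\chi\ge1$ be such that
$$M\preceq H_i\preceq\chi M\quad\text{for some }M\succ0\text{ and all }i.\tag{1}$$
One may always take $\chi=\kappa$, so (1) is not an additional restriction. When the $H_i$ are similar, $\chi$ can be much smaller than $\kappa$.

An *instance* is a choice of $N,n,W,f_1,\dots,f_N$ satisfying these conditions with the given $(\sigma,\sigma_-,\chi)$. We use the notation
$$d=1-\sigma,\qquad\Lambda=1+\sigma_-,\qquad\Sigma=\{0\}\cup[d,\Lambda],$$
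$$\theta=\frac{(\chi+1)^2}{4\chi},\qquad q=\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^2=\frac{\sqrt\theta-1}{\sqrt\theta+1}.$$
Vector norms are Euclidean and matrix norms are spectral.

## III. Algorithm Description

We study Network-GIANT in the form analyzed in [9]:
$$\begin{aligned}x_i^{k+1}&=\textstyle\sum_jW_{ij}x_j^k-\eta\,[\nabla^2f_i(x_i^k)]^{-1}s_i^k,\\ s_i^{k+1}&=\textstyle\sum_jW_{ij}s_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k),\qquad s_i^0=\nabla f_i(x_i^0).\end{aligned}\tag{2}$$
Stack the iterates, trackers and local gradients into $\mathbf x_k,\mathbf s_k,\nabla_k\in\mathbb R^{Nn}$. Put
$$\mathbf x^\star=\mathbf 1\otimes x^\star,\qquad \mathbf W=W\otimes I,\qquad \mathcal L=I-\mathbf W,\qquad P=\tfrac1N\mathbf 1\mathbf 1^T\otimes I.$$
The spectrum of $\mathcal L$ lies in $\Sigma$, and $P\mathbf s_k=P\nabla_k$ by induction. We measure the error by
$$e_k=\big(\|\mathbf x_k-\mathbf x^\star\|^2+\mu^{-2}\|\mathbf s_k\|^2\big)^{1/2}.$$
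This quantity controls the consensus error, the gradient tracking error and the optimality gap $\|\bar x_k-x^\star\|$, where $\bar x_k=\frac1N\sum_ix_i^k$.

Let $H=\operatorname{diag}(H_1,\dots,H_N)$. The linearization of (2) at $(\mathbf x^\star,0)$ is
$$J(x,s)=\big(x^+,\ \mathbf Ws+H(x^+-x)\big),\qquad x^+=\mathbf Wx-\eta H^{-1}s.$$
It conserves $P(s-Hx)$. Let $J_{\mathcal V}$ be its restriction to $\mathcal V=\{(x,s):P(s-Hx)=0\}$, and write $\rho(J_{\mathcal V})$ for the spectral radius.

## IV. Convergence Analysis

### A. The exact worst-case rate

Define the matrix polynomial
$$Q(t)=(\mathcal L-t)H(\mathcal L-t)-\eta tH.\tag{3}$$

**Lemma 1.** The number $z=1-t$ is an eigenvalue of $J_{\mathcal V}$ if and only if $t\ne0$ and $Q(t)$ is singular.

*Proof.* The equation $(z-J)(x,s)=(a,b)$ is equivalent to
$$\eta s=H\big(a-(\mathcal L-t)x\big),\qquad Q(t)x=(\mathcal L-t+\eta)Ha-\eta b.\tag{4}$$
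Eigenvectors with $z\ne1$ lie in the complexification of $\mathcal V$, because $P(s-Hx)$ is conserved. This settles the case $t\neq0$.

A fixed vector of $J$ satisfies $\mathcal Ls=0$ and $\mathcal Lx=-\eta H^{-1}s$. Hence $s^TH^{-1}s=0$, so $s=0$ and $x=Px$. On $\mathcal V$ we also have $PHx=0$, which forces $x=0$. ∎

**Lemma 2.** If $e_k\to0$, then $\limsup e_k^{1/k}\le\rho(J_{\mathcal V})$. If $\rho(J_{\mathcal V})<1$, then $e_k\to0$ whenever some $e_j$ is sufficiently small.

*Proof.* Dividing all costs by $\mu$ changes neither $\mathbf x_k$ nor $e_k$, so take $\mu=1$. Let $\xi_k=(\mathbf x_k-\mathbf x^\star,\mathbf s_k)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$.

Continuity of the Hessians gives $\xi_{k+1}=J\xi_k+o(e_k)$ as $e_k\to0$. The identities $P\mathbf s_k=P\nabla_k$ and $\nabla f(x^\star)=0$ give $\xi_k-\Pi\xi_k=o(e_k)$. Thus $\|\xi_{k+1}-J\Pi\xi_k\|\le\epsilon_ke_k$, where $\epsilon_k\to0$ as $e_k\to0$.

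For $\rho>\rho(J_{\mathcal V})$, choose $K$ with $\|(J\Pi)^k\|\le K\rho^k$ for all $k\ge0$. Variation of constants and the discrete Gronwall inequality yield
$$e_k\le Ke_0\prod_{j<k}(\rho+K\epsilon_j).\tag{5}$$
This proves the first claim. For the second, take $\rho<1$ and choose $\delta$ so that $e_j\le\delta$ implies $\rho+K\epsilon_j\le(1+\rho)/2$. Then apply (5) inductively from a time at which $e_j\le\delta/K$. ∎

The next lemma is Strang's criterion [10]. The proof uses operator angles, as in [11].

**Lemma 3.** Let $X$ and $H$ be Hermitian, with $I\preceq H\preceq\chi I$, $\alpha I\preceq X\preceq\beta I$ and $\alpha>q\beta$. Then $XH+HX\succeq cI$, where $c>0$ depends only on $\alpha,\beta,\chi$.

*Proof.* Since $\beta\ge\alpha>q\beta$, both $\alpha$ and $\beta$ are positive. Measure angles with $\operatorname{Re}\langle\cdot,\cdot\rangle$. We have $\|Xx-\frac{\alpha+\beta}2x\|\le\frac{\beta-\alpha}2\|x\|$. So the angle between $x$ and $Xx$ is at most
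$$\phi_1=\arcsin\frac{\beta-\alpha}{\beta+\alpha}<\arcsin\theta^{-1/2}.$$
Likewise, the angle between $x$ and $Hx$ is at most $\phi_2=\arcsin\frac{\chi-1}{\chi+1}=\arccos\theta^{-1/2}$. Hence $\phi_1+\phi_2<\pi/2$, and $\operatorname{Re}\langle Xx,Hx\rangle\ge\alpha\cos(\phi_1+\phi_2)\|x\|^2$. ∎

Set $a_\ell=\ell-\eta w^2-\eta w$ and $b_\ell=\ell-\eta w^2+\eta w$. Consider the quintic equations in $w$
$$(w-1)\,a_\ell\,b_{\ell'}=b_\ell\big[u\,(w-1)\,a_{\ell'}+v\,(w+1)\,b_{\ell'}\big],\tag{6}$$
with parameters
$$\ell,\ell'\in[d,\Lambda],\qquad u,v\ge0,\qquad u+v\le q.\tag{7}$$
Let $\mathcal T$ be the set of numbers $\eta w^2$, where $w\in\mathbb C$ solves one of these equations. The leading coefficient $\eta^2(1-u-v)$ and the constant coefficient $-\ell\ell'(1-u+v)$ never vanish. So $\mathcal T$ is compact and $0\notin\mathcal T$. Define
$$\rho^\star(\eta)=\max_{t\in\mathcal T}|1-t|.$$

**Theorem 1.** For every $\eta>0$, the union of the spectra of $J_{\mathcal V}$ over all instances is exactly $\{1-t:t\in\mathcal T\}$. Moreover:

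(a) On every instance, $e_k\to0$ implies $\limsup e_k^{1/k}\le\rho^\star(\eta)$. If $\rho^\star(\eta)<1$, then $e_k\to0$ whenever some $e_j$ is sufficiently small.

(b) There is a quadratic instance with $N=4$, $n=3$ and $L/\mu\le\chi$, together with an initial point $\mathbf x_0$, for which $\limsup\rho^\star(\eta)^{-k}e_k>0$.

*Proof.* See Appendix A. ∎

**Remark 1.** With $\sigma_-=\sigma$ and $\chi=\kappa$, the number $\rho^\star(\eta)$ is the best asymptotic rate that can be guaranteed from $(\eta,\sigma,\mu,L)$. It involves neither the network size nor the dimension.

### B. The region where the rate is $1-\eta$

Let $\rho_-$ be the unique number greater than $\sigma_-+\eta$ that satisfies
$$\sqrt{1+\rho_-}\,(\rho_--\sigma_--\eta)=(1+\sigma_-)\sqrt{\eta\theta}.\tag{8}$$

**Theorem 2.** Let $0<\eta<1$.

(a) We always have $\rho^\star(\eta)\ge\max\{1-\eta,\rho_-\}$. Equality holds if $\rho_-<1$ and
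$$\eta(\theta+1)\le\min\{(1-\sigma)/2,\ 1/4\}.\tag{9}$$

(b) Let $\sigma_-=\sigma\ge1/2$. Then $\rho^\star(\eta)<1$ if and only if
$$\sqrt2\,(1-\sigma-\eta)>(1+\sigma)\sqrt{\eta\theta},\tag{10}$$
and in that case $\rho^\star(\eta)=\max\{1-\eta,\rho_-\}$. In particular, $\rho^\star(\eta)=1-\eta$ if and only if
$$\sqrt{2-\eta}\,(1-\sigma-2\eta)\ge(1+\sigma)\sqrt{\eta\theta}.\tag{11}$$
The unique minimizer of $\rho^\star$ is the step size that gives equality in (11).

(c) For all $\sigma$ and $\sigma_-$, the equality $\rho^\star(\eta)=1-\eta$ requires $\rho_-\le1-\eta$ and $\eta(\theta+1)\le2(1-\sigma)$.

*Proof.* See Appendix B. ∎

**Remark 2.** For $\chi>1$, the lower bound in (a) is attained by the optimality gap itself (Appendix B, Step 1). So (11) answers the question of [9], in the worst-case sense, for $\sigma\ge1/2$.

For the other parameters, Theorem 1 gives the exact region for $e_k$, and parts (a) and (c) locate its largest step size within a factor of $8$. For positive semidefinite $W$, that step size has order $(1-\sigma)/\chi$.

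### C. Global convergence at rate $1-\eta$

Let $H_{tr}=\frac1N\sum_iH_i$ and $H_{app}=(\frac1N\sum_iH_i^{-1})^{-1}$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that
$$0<\eta\le\frac{(1-\sigma)^2}{2(2-\sigma)(\kappa+1)}.\tag{12}$$

(a) From every initial point, $\limsup e_k^{1/k}\le1-\eta$. On every graph, equality holds for some costs and initial point.

(b) If $H_{tr}-H_{app}$ is nonsingular, the inequality in (a) is strict.

(c) Suppose that the Hessians are $\bar L$-Lipschitz, and let $1-\eta<\rho<1$. There is a constant $K$, depending only on $(\eta,\sigma,\kappa,\rho)$, such that
$$e_k\le K\exp(K\bar Le_0/\mu)\,\rho^k\,e_0\qquad\text{for all }k\ge0.$$

*Proof.* See Appendix C. ∎

**Remark 3.** The range (12) contains $(0,\bar\eta)$. On it, part (a) improves the asymptotic contraction per iteration from at most $\eta/\kappa$ in [9, Theorems 1–2] to $\eta$. It also removes both additional assumptions of [9, Theorem 4], as well as the loss $\gamma/\mu$ in its rate. Heterogeneous Hessians restrict the step size, but within (12) they do not slow the asymptotic convergence.

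## V. Numerical Analysis

We evaluate the formulas at $\sigma_-=\sigma=0.7$ and $\chi=\kappa=5$, an example considered in [9]. Here $\theta=1.8$.

| Result | Step size | Rate |
|---|---|---|
| [9, Theorems 1–2] | below $2.7\times10^{-4}$ | above $0.99994$ |
| [9, Theorem 4] | below $2.7\times10^{-4}$ | above $0.9997$ |
| Theorem 3 (every initial point) | $5.8\times10^{-3}$ | $0.9942$ |
| Theorem 2 (local, optimal step size) | $2.41\times10^{-2}$ | $0.9759$ |

By (10), worst-case local stability is lost at $\eta\approx0.0284$.

## VI. Conclusions

We have determined the worst-case asymptotic rate of Network-GIANT for all step sizes, in closed form for stable step sizes when $\sigma\ge1/2$. The rate $1-\eta$ requires no similarity between the local Hessians. For step sizes beyond (12), our convergence guarantee is local. The constant in Theorem 3(c) is independent of $N$ and $n$, but we have not made it explicit.

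## Appendix A. Proof of Theorem 1

Congruence of (3) by $I\otimes M^{-1/2}$ allows us to assume $I\preceq H\preceq\chi I$.

For $t\ne0$, write
$$r=|t|,\qquad\tau=\operatorname{Re}t,\qquad m=2(r+\tau).$$
For either square root $\nu$ of $\eta t$, define
$$\zeta_\nu(\ell)=\frac{\ell-t-\nu}{\ell-t+\nu},\qquad\text{so that}\quad\zeta_{-\nu}=1/\zeta_\nu.$$
If $R=\mathcal L-t+\nu$ is invertible and $Z=\zeta_\nu(\mathcal L)$, then expanding the product gives
$$2Q(t)=R\,(ZH+HZ)\,R.\tag{13}$$
Put $t=\eta w^2$ and $\nu=\eta w$. When $(w-1)b_\ell b_{\ell'}\ne0$, equation (6) reads
$$\zeta_\nu(\ell)=u\,\zeta_\nu(\ell')+v\,\zeta_\nu(0).\tag{14}$$

Call $t\neq0$ *regular* if neither $t+\nu$ nor $t-\nu$ lies in $\Sigma$. Every other $t\neq0$ satisfies $(\ell-t)^2=\eta t$ for some $\ell\in\Sigma$. It therefore belongs to $\mathcal T$, by (6) with $u=v=0$.

**Step 1: Every point of $\mathcal T$ is realized.** Let $w$ solve (6), and put $\mathcal L_0=\operatorname{diag}(\ell,\ell',0)$. We first find a $3\times3$ matrix $H_0$ that makes (3) singular for the pair $(\mathcal L_0,H_0)$.

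If $(w-1)b_\ell b_{\ell'}=0$, then $H_0=I$ works. Otherwise set
$$c=u+v,\qquad E=\operatorname{diag}(-1,1,1),\qquad y=(1,\sqrt u,\sqrt v)^T,\qquad H_0=E+\frac{2}{1-c}\,yy^T.$$
The eigenvalues of $H_0$ are $1$ and $\big(\frac{1+\sqrt c}{1-\sqrt c}\big)^{\pm1}$. They lie in $[\chi^{-1/2},\chi^{1/2}]$ because $c\le q$.

Let $Z=\zeta_\nu(\mathcal L_0)$. We have $y^TEy=c-1$, and $y^TZEy=0$ by (14). Hence $H_0Ey=-y$ and $H_0ZEy=Zy$, so
$$(ZH_0+H_0Z)Ey=0.$$
By (13), $(\mathcal L_0-t+\nu)^{-1}Ey$ is a null vector of (3).

We now embed this pair in a network. Index four nodes by $i=(i_1,i_2)\in\{\pm1\}^2$. With $\lambda=1-\ell$ and $\lambda'=1-\ell'$, set
$$W_{ij}=\tfrac14(1+\lambda i_1j_1)(1+\lambda'i_2j_2),\qquad U_i=\operatorname{diag}(i_1,i_2,1),\qquad H_i=U_iH_0U_i.$$
The matrix $W$ is positive, symmetric and doubly stochastic. Its nontrivial eigenvalues $\lambda,\lambda',\lambda\lambda'$ lie in $[-\sigma_-,\sigma]$. The injection $V\xi=(U_i\xi)_i$ satisfies $\mathcal LV=V\mathcal L_0$ and $HV=VH_0$. So $Q(t)$ is singular for this network.

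**Step 2: Three tests for invertibility.** We show that each condition below makes $Q(t)$ invertible, with a bound on $\|Q(t)^{-1}\|$ that is uniform over the normalized instances.

- **(T1)** $t\notin[0,\infty)$ and $m\le\eta$.
- **(T2)** $t$ is regular, and for some $\nu$ and some $\omega\in\mathbb C$, the function $h=\operatorname{Re}(\omega\zeta_\nu)$ satisfies $\min_\Sigma h>q\max_\Sigma h$.
- **(T3)** $t>0$ is regular, and $\min|\zeta_\nu|>q\max|\zeta_\nu|$ on each nonempty set $\Sigma_\pm=\{\ell\in\Sigma:\pm\zeta_\nu(\ell)>0\}$.

For (T1), write $t=re^{\mathrm i\phi}$ with $0<\phi<2\pi$. Using $\sin\frac{3\phi}2=(1+2\cos\phi)\sin\frac\phi2$, we obtain
$$-\operatorname{Im}\big(e^{-\mathrm i\phi/2}x^*Q(t)x\big)=\sin\tfrac\phi2\,\big[x^*(\mathcal L+r)H(\mathcal L+r)x+r(\eta-m)x^*Hx\big].$$
The right side is at least $r^2\sin\frac\phi2\,\|x\|^2$.

For the other two tests, $\|R^{-1}\|\le1/\operatorname{dist}(t-\nu,\Sigma)$. By (13), it suffices to bound $F=ZH+HZ$ from below.

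Under (T2), put $X=h(\mathcal L)$. Lemma 3 gives
$$\operatorname{Re}(\omega x^*Fx)=x^*(XH+HX)x\ge c\|x\|^2.$$

Under (T3), $F$ is Hermitian. Split $x=x_++x_-$ along the positive and negative spectral subspaces of $Z$. Lemma 3, applied to the compressions of $\pm Z$ and $H$ to these subspaces, gives
$$\operatorname{Re}\,(x_+-x_-)^*Fx=x_+^*Fx_+-x_-^*Fx_-\ge c\|x\|^2.$$

**Step 3: The remaining case lies on a circle.** We must show that every $t\notin\mathcal T\cup\{0\}$ passes one of the tests. Such a $t$ is regular.

Suppose that $t>0$ and (T3) fails. The sets $\Sigma_\pm$ are compact, so $\zeta_\nu(\ell)=c\,\zeta_\nu(\ell')$ for some distinct $\ell,\ell'\in\Sigma$ and some $0<c\le q$. If $\ell\ne0$, this is a case of (14). If $\ell=0$, then $\zeta_{-\nu}(\ell')=c\,\zeta_{-\nu}(0)$ is a case of (14). Either way $t\in\mathcal T$.

In view of (T1), only nonreal $t$ with $m>\eta$ remain. Put $\alpha=t+\nu$ and $\beta=t-\nu$. We have
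$$(2\operatorname{Re}\nu)^2=\eta m,\qquad|\operatorname{Im}t|=\sqrt{m/\eta}\,|\operatorname{Im}\nu|>|\operatorname{Im}\nu|.$$
So $\alpha$ and $\beta$ lie strictly on the same side of the real axis. In particular, every such $t$ is regular. The identity
$$\zeta_\nu(\ell)=\frac{\alpha-\bar\beta}{\beta-\bar\beta}+\frac{\beta-\alpha}{\beta-\bar\beta}\cdot\frac{\ell-\bar\beta}{\ell-\beta}$$
shows that $\zeta_\nu$ maps $\mathbb R$ injectively into a circle, for which
$$\frac{\text{radius}^2}{|\text{centre}|^2}=\frac{|\alpha-\beta|^2}{|\alpha-\bar\beta|^2}=\frac{4\eta r}{m(2r-2\tau+\eta)}<1.\tag{15}$$
Thus the origin lies outside the closed disc. The set $\Gamma=\zeta_\nu([d,\Lambda])$ is an arc of the circle, and $\zeta_0=\zeta_\nu(0)$ is one further point on it.

**Step 4: The choice of the square root.** A ray from the origin that crosses the circle meets it in a *near* point and a *far* point. We call these two points partners. We claim that, for one choice of $\nu$,
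$$\text{the partner of every far point of }\Gamma\text{ lies in }\Gamma.\tag{16}$$

Suppose that $\Gamma$ contains a near point $A$ and a far point $B$ whose partners $A'$ and $B'$ both lie outside $\Gamma$. The four points are distinct and occur on the circle in the cyclic order $A,B',B,A'$, up to orientation. Then $A'$ and $B'$ separate $A$ from $B$, which contradicts the connectedness of $\Gamma$.

So either (16) or its analogue for near points holds. Replacing $\nu$ by $-\nu$ applies the map $\zeta\mapsto1/\zeta$, which preserves partners and exchanges near and far points. This proves the claim.

**Step 5: Separation.** Fix $\nu$ satisfying (16), and let $\mathcal C$ be the convex hull of $\Gamma\cup\{\zeta_0\}$. The union of the chords from $\zeta_0$ to $\Gamma$ is the intersection of the disc with a convex sector at $\zeta_0$. It is therefore convex and equals $\mathcal C$.

Suppose that $\mathcal C$ meets $q\mathcal C$. Then there are $A,B\in\Gamma$ and $a,b\in[0,1]$ such that
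$$(1-a)\zeta_0+aA=q(1-b)\zeta_0+qbB.$$
Put $c=(1-a)-q(1-b)$, so that $c\zeta_0+aA=qbB$.

- If $c\le0$, then $a\ge1-q>0$ and $A=\frac{qb}aB+\frac{|c|}a\zeta_0$. The two coefficients sum to $(q-1+a)/a\le q$. This is a case of (14).
- If $c>0$, then $(c\zeta_0+aA)/(c+a)$ lies in the disc. It equals $c'B$, where $c'=qb/(1-q+qb)\le q$. Hence $B$ is a far point whose partner is $uB$ with $0<u\le q$. By (16), $uB\in\Gamma$. This is again a case of (14).

Both cases contradict $t\notin\mathcal T$. So the compact convex sets $\mathcal C$ and $q\mathcal C$ are disjoint, and a strictly separating linear functional gives (T2). Together with Step 1 and Lemma 1, this proves the statement about the spectra.

**Step 6: The rates.** Part (a) follows from Lemma 2.

For (b), apply Step 1 to a point $t\in\mathcal T$ with $|1-t|=\rho^\star$. The real or the imaginary part of a corresponding eigenvector is a vector $(\mathbf x_0,\mathbf s_0)\in\mathcal V$ with
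$$\limsup(\rho^\star)^{-k}\|J^k(\mathbf x_0,\mathbf s_0)\|>0.$$
Take $f_i(x)=\frac12x^TH_ix+(s_i^0-H_ix_i^0)^Tx$. Then $x^\star=0$ and $s_i^0=\nabla f_i(x_i^0)$, and (2) is exactly the iteration of $J$. ∎

## Appendix B. Proof of Theorem 2

We keep the notation and normalization of Appendix A.

**Step 1: Lower bounds and part (c).** The root $w=1$ of (6) with $v=0$ shows that $\eta\in\mathcal T$. With $u=0$ and $v=q$, equation (6) is satisfied whenever $w(\ell+\eta-\eta w^2)=\sqrt\theta\,\ell$. So $\mathcal T$ contains every root of
$$t(\ell+\eta-t)^2=\eta\theta\ell^2,\qquad\ell\in[d,\Lambda].\tag{17}$$
For $\ell=\Lambda$, one root is $t=1+\rho_-$. This proves the inequality in (a).

For this root $w<0$, so $(w-1)b_\ell b_{\ell'}\ne0$. If $\chi>1$, the null vector in Step 1 of Appendix A has a nonzero third coordinate, and its image under $V$ has a nonzero average. The optimality gap is then a nonzero multiple of $\rho_-^k$. Identical quadratic costs and a common initial point give a multiple of $(1-\eta)^k$. This justifies Remark 2.

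If $\rho^\star=1-\eta$, all roots of (17) satisfy $\operatorname{Re}t\ge\eta$. Take $\ell=d$ and $t=\eta+y$. Then the roots $y_1,y_2,y_3$ of the real polynomial
$$y^3-(2d-\eta)y^2+d(d-2\eta)y-\eta d^2(\theta-1)$$
have nonnegative real parts. Hence $\sum_{i<j}y_iy_j\ge0$ and $\prod_{i<j}(y_i+y_j)\ge0$. These inequalities give $d\ge2\eta$ and
$$\eta d(\theta-1)\le(2d-\eta)(d-2\eta)\le2d(d-2\eta).$$
Part (c) follows.

In Steps 2–6 we assume (9) and $\rho_-<1$. Put $S=\eta(\theta+1)$, so that $2\eta\le S\le\min\{d/2,1/4\}$. Since $\eta(\sqrt\theta+1)\le S<d$, we have
$$1-2\eta/d>q.\tag{18}$$

**Step 2: Real eigenvalues.** Every $t<0$ passes (T1).

If $0<t<\eta$, take $\nu\in(t,\eta)$. Then $\zeta_\nu(0)<0$, and $1-2\eta/d<\zeta_\nu<1$ on $[d,\Lambda]$. So (T3) holds by (18).

If $t>1+\rho_-$, take $\nu<0$. Then $\zeta_\nu$ is decreasing on $[0,\Lambda]$, and $\zeta_\nu(0)>0$. Clearing denominators shows that $\zeta_\nu(\Lambda)>q\zeta_\nu(0)$ is equivalent to $\sqrt t\,(t-\Lambda-\eta)>\Lambda\sqrt{\eta\theta}$. This holds by (8), so $t$ passes (T2) with $\omega=1$.

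Thus all real eigenvalues of $J_{\mathcal V}$ lie in $[-\rho_-,1-\eta]$.

**Step 3: Localizing nonreal eigenvalues.** Suppose that $z=1-t$ is a nonreal eigenvalue with $1-\eta\le|z|\le1$. Then
$$r\le2,\qquad r^2\le2\tau\le r^2+2\eta.\tag{19}$$
By (T1), $m>\eta$. If the ratio in (15) were below $1/\theta$, then (T2) would hold with $\omega$ the conjugate of the centre. So $m(2r-2\tau+\eta)\le4\eta\theta r$. Since $m\ge2r$, (19) gives
$$r(2-r)\le2S-\eta\le\tfrac12.\tag{20}$$
Hence $r<0.3$ or $r>1.7$. In each case we construct a function $h$ that satisfies (T2).

Put $g=2\operatorname{Re}\nu=\pm\sqrt{\eta m}$. Using $t\bar\nu=r\nu$, we find
$$D(\ell):=|\ell-t+\nu|^2=|\ell-t|^2+\eta r+g(\ell-r),$$
$$D(\ell)\,\zeta_\nu(\ell)=|\ell-t|^2-\eta r-2\mathrm i(\operatorname{Im}\nu)(\ell+r).$$
Note that $|r+t|^2=rm$, so $D(-r)=r(m+\eta-2g)$. Let $p$ be a real quadratic with leading coefficient $p_2$. If
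$$p(-r)=p_2\,r(m-\eta),\tag{21}$$
then $p$ is a real linear combination of $|\ell-t|^2-\eta r$ and $\ell+r$. Since $\operatorname{Im}\nu\ne0$, the function $p/D$ then has the form $\operatorname{Re}(\omega\zeta_\nu)$.

**Step 4: The case $r<0.3$.** Choose $g=\sqrt{\eta m}>\eta$. The polynomial $p=D-2(g-\eta)\ell$ satisfies (21), and $h=p/D$ satisfies $h\le h(0)=1$ on $\Sigma$. Since $1-q=2/(\sqrt\theta+1)$, test (T2) holds if
$$(\sqrt\theta+1)(g-\eta)\ell<D(\ell)\qquad\text{for all }\ell\ge d.$$
We have $D(\ell)=\ell(\ell-2\tau+g)+D(0)$ with $D(0)\ge0$. By (19) and $\theta\ge1$, it therefore suffices to prove
$$\sqrt{\eta\theta m}+r^2<d.\tag{22}$$

From (20), $r\le\frac{10}{17}(2S-\eta)$. Hence $r^2\le\frac6{17}S$ and
$$m\le2.3\,r+2\eta\le\tfrac{46}{17}(S+\eta).$$
Since $\eta\theta=S-\eta$, we get $\eta\theta m\le\frac{46}{17}S^2<(\frac{28}{17}S)^2$. So the left side of (22) is less than $2S\le d$, as required.

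**Step 5: The case $r>1.7$.** Put $G=\sqrt{\eta m}$ and choose $g=-G$. Condition (21) holds for
$$p=D-C\ell(\Lambda-\ell),\qquad C=\frac{2(G+\eta)}{m-r-\eta-\Lambda}.$$
Here $\eta\le1/8$ and $6.25\le2r+r^2\le m\le8$. The denominator of $C$ is at least $r+r^2-2.125>2.4$. Hence $0<C<3\sqrt\eta$.

With $\beta=t-\nu$, we have $\Lambda(\beta-\ell)=(\Lambda-\ell)\beta+\ell(\beta-\Lambda)$. The inequality $|A+B|^2\ge4\operatorname{Re}(A\bar B)$ gives
$$\Lambda^2D(\ell)\ge4\ell(\Lambda-\ell)\Delta,\qquad\Delta=|\beta|^2-\Lambda\operatorname{Re}\beta.$$
The condition $\rho_-<1$ means that $\sqrt2(2-\Lambda-\eta)>\Lambda\sqrt{\eta\theta}$. Using this, (19) and $\Lambda<2$, we obtain
$$\begin{aligned}\Delta&=r^2-\Lambda\tau+\eta r+G(r-\Lambda/2)\\&\ge\tfrac{r^2}2(2-\Lambda)-\eta(\Lambda-r)+G(r-1)\\&\ge\sqrt2\,(2-\Lambda-\eta)+\tfrac74\sqrt\eta\ \ge\ \tfrac78\Lambda\sqrt\eta\,(\sqrt\theta+1).\end{aligned}$$
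So on $[0,\Lambda]$ the function $h=p/D$ satisfies
$$0\le1-h\le\frac{C\Lambda^2}{4\Delta}\le\frac{6\Lambda}{7(\sqrt\theta+1)}<1-q.$$
Thus (T2) holds here too. We conclude that no nonreal eigenvalue has $1-\eta\le|z|\le1$.

**Step 6: Part (a).** Let $\rho_0=\max\{1-\eta,\rho_-\}<1$. We use a homotopy from equal Hessians, as in [4]. Consider $(1-\epsilon)I+\epsilon H$ for $\epsilon\in[0,1]$.

The characteristic polynomial of $J_{\mathcal V}$ is $\det(z-J)/(z-1)^n$, so its roots are continuous in $\epsilon$. At $\epsilon=0$ they come from the equations $(\ell-t)^2=\eta t$ with $\ell\ge0$. They are therefore real, and have modulus at most $\rho_0$ by Step 2. By Steps 2–5, no root ever lies in the annulus $\rho_0<|z|\le1$. So all roots have modulus at most $\rho_0$ at $\epsilon=1$. This proves (a).

**Step 7: Part (b).** Conditions (10) and (11) state that $\rho_-<1$ and $\rho_-\le1-\eta$, respectively. It suffices to show that (10) implies (9) when $d\le1/2$.

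Since $\theta\ge1$, (10) gives $\sqrt2(d-\eta)>(2-d)\sqrt\eta$. This is equivalent to $\eta<d^2/2$, so $\eta<d/4$. Since $1+\sigma\ge3/2$, (10) also gives
$$\eta(\theta+1)<\tfrac89(d-\eta)^2+\eta.$$
The right side is convex in $\eta$, and it is at most $d/2$ at both $\eta=0$ and $\eta=d/4$. This proves (9).

Finally, $\rho_-$ is continuous and strictly increasing in $\eta$, and it tends to $\sigma$ as $\eta\to0$. So $\max\{1-\eta,\rho_-\}$ is smallest exactly when the two terms are equal. ∎

## Appendix C. Proof of Theorem 3

Scale the costs so that $\mu=1$ and $L=\kappa$, and take $\sigma_-=\sigma$ and $\chi=\kappa$. The letter $K$ denotes constants depending only on $(\eta,\sigma,\kappa)$, and in Step 4 also on $\rho$.

**Step 1: Summability of the errors.** We use $f(\bar x_k)$ as a descent function, as in [6], together with a small-gain argument in the spirit of [2].

Write $v^\perp=(I-P)v$. Let $\mathbf y_k$ have blocks $[\nabla^2f_i(x_i^k)]^{-1}s_i^k$, and let $\mathbf g_k=\mathbf 1\otimes\nabla f(\bar x_k)$. Then
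$$\langle\mathbf s_k,\mathbf y_k\rangle\ge\|\mathbf y_k\|^2,\qquad\|\mathbf s_k\|\le\kappa\|\mathbf y_k\|,\qquad\|\mathbf g_k-P\mathbf s_k\|\le\kappa\|\mathbf x_k^\perp\|.\tag{23}$$
From (2),
$$\|\mathbf x_{k+1}^\perp\|\le\sigma\|\mathbf x_k^\perp\|+\eta\|\mathbf y_k^\perp\|,$$
$$\|\mathbf s_{k+1}^\perp\|\le\sigma\|\mathbf s_k^\perp\|+\kappa\big(\eta\|P\mathbf y_k\|+\|\mathbf x_{k+1}^\perp\|+\|\mathbf x_k^\perp\|\big).$$

Fix a horizon $T$. Let $Y_0$, $Y_1$ and $U$ be the $\ell^2$ norms of $P\mathbf y_k$, $\mathbf y_k^\perp$ and $\mathbf s_k^\perp$ over $0\le k\le T$. Let $X$ be the $\ell^2$ norm of $\mathbf x_k^\perp$ over $0\le k\le T+1$, and put $Y^2=Y_0^2+Y_1^2$. Minkowski's inequality gives
$$dX\le e_0+\eta Y_1,\qquad dU\le e_0+\kappa(\eta Y_0+2X).\tag{24}$$

Smoothness of $f$ and (23) give
$$\begin{aligned}\tfrac N\eta\big[f(\bar x_{k+1})-f(\bar x_k)\big]&\le-\langle\mathbf g_k,P\mathbf y_k\rangle+\tfrac{\kappa\eta}2\|P\mathbf y_k\|^2\\&\le-\|\mathbf y_k\|^2+\|\mathbf s_k^\perp\|\|\mathbf y_k^\perp\|+\kappa\|\mathbf x_k^\perp\|\|P\mathbf y_k\|+\tfrac{\kappa\eta}2\|P\mathbf y_k\|^2.\end{aligned}$$
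Sum over $k\le T$, use $N(f(\bar x_0)-f(x^\star))\le\kappa e_0^2/2$, and insert (24). The result is
$$Y^2\le\frac{\kappa\eta}2\Big(Y_0+\frac{2Y_1}d\Big)^2+Ke_0(e_0+Y)\le\frac{\kappa\eta(4+d^2)}{2d^2}\,Y^2+Ke_0(e_0+Y).$$
By (12), the coefficient of $Y^2$ on the right is less than $\frac{4+d^2}{4(1+d)}<1$. Thus $Y\le Ke_0$ for every $T$.

Strong convexity gives $\|P\mathbf x_k-\mathbf x^\star\|\le\|\mathbf g_k\|$. With (23) and (24), this yields $\sum_{k\ge0}e_k^2\le Ke_0^2$.

The only property of the initialization that we used is $P\mathbf s_0=P\nabla_0$, and this identity holds at every time. Hence the tails $E_j=\sum_{k\ge j}e_k^2$ satisfy $E_j\le K(E_j-E_{j+1})$. They therefore decay geometrically, and
$$\sum_{k\ge0}e_k\le Ke_0.\tag{25}$$

**Step 2: Part (a).** Since $\theta\le\kappa$, (12) gives
$$\eta(\theta+1)\le\frac{d^2}{2(1+d)}\le\frac d4,$$
so (9) holds. The same bound gives $\eta<d^2/4$ and $\eta\theta\le d^2/2-\eta\le(2-\eta)d^2/4$. Hence
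$$\sqrt{2-\eta}\,(d-2\eta)>\sqrt{2-\eta}\,\tfrac d2(1+\sigma)\ge(1+\sigma)\sqrt{\eta\theta},$$
which means that $\rho_-<1-\eta$. By Theorem 2(a), $\rho^\star=1-\eta$. The bound in (a) now follows from (25) and Theorem 1(a). Identical quadratic costs and a common initial point other than $x^\star$ give equality on every graph.

**Step 3: Part (b).** By Steps 2–5 of Appendix B and $\rho_-<1-\eta$, the only possible eigenvalue of modulus $1-\eta$ is $1-\eta$ itself. Suppose that it occurs. Then there is a real $x\ne0$ with
$$Q(\eta)x=\big[\mathcal LH\mathcal L-\eta(\mathcal LH+H\mathcal L)\big]x=0.$$
The matrix $Q(\eta)$ is symmetric and $PQ(\eta)P=0$. Multiplying on the left by $(x^\perp-Px)^T$ therefore gives $(x^\perp)^TQ(\eta)x^\perp=0$.

Put $y=\mathcal Lx^\perp$. With the inverse taken on $\ker P$, this quadratic form equals $\langle Hy,(I-2\eta\mathcal L^{-1})y\rangle$. By (18) and Lemma 3 on $\ker P$, it is positive unless $y=0$. So $x^\perp=0$, and then $\mathcal LHx=0$.

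Thus $x=\mathbf 1\otimes v$ with $v\ne0$ and $H_1v=\dots=H_Nv$. This implies $(H_{tr}-H_{app})v=0$, contrary to the hypothesis. Hence $\rho(J_{\mathcal V})<1-\eta$, and Lemma 2 proves (b).

**Step 4: Part (c).** Let $|z|=\rho$. Then $1-z\notin\mathcal T\cup\{0\}$, so $1-z$ passes one of the tests of Appendix A. By (4), $\|(z-J)^{-1}\|$ has a bound that is independent of the instance. A Neumann series extends this bound to a neighbourhood of $z$, and compactness makes it uniform on the circle $|z|=\rho$. Cauchy's formula on $\mathcal V$ then gives $\|(J\Pi)^k\|\le K\rho^k$.

For Lipschitz Hessians, we have for all $x$
$$\|[\nabla^2f_i(x)]^{-1}-H_i^{-1}\|\le\bar L\|x-x^\star\|,$$
$$\|\nabla f_i(x)-\nabla f_i(x^\star)-H_i(x-x^\star)\|\le\tfrac{\bar L}2\|x-x^\star\|^2.$$
Also $\|\mathbf x_{k+1}-\mathbf x^\star\|\le(1+\eta)e_k$. So in the proof of Lemma 2 we may take $\epsilon_k\le K\bar Le_k$ for every $k$. Substituting this in (5) and using (25) gives $e_k\le K\exp(K\bar Le_0)\rho^ke_0$. Undoing the scaling replaces $\bar L$ by $\bar L/\mu$. ∎
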